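# A SHORT CONVERGENCE PROOF FOR THE REGULARIZED CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of Bai and Zhang's residual and error estimates for the regularized conjugate gradient method, applied in exact arithmetic to a symmetric positive definite system with any nonnegative shift. Both estimates come from writing one inner product in two ways, and no energy-norm estimate is needed. They hold with a common factor that is no larger than either original factor. The argument also covers symmetric positive definite preconditioners.

*Key words:* Conjugate gradient method, Regularization, Inner/outer iteration, Kantorovich inequality.

## 1. Introduction

Consider the linear system

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\quad x,b\in\mathbb R^n, \tag{1}$$

with a *symmetric positive definite* (SPD) matrix $A$ and solution $x^*$. Riley [11] proposed to treat an ill-conditioned system of this kind by solving a sequence of systems with the shifted matrix $\nu I+A$. The *regularized conjugate gradient* (RCG) method of Bai and Zhang [1] replaces each exact solve by some steps of the *conjugate gradient* (CG) method [8]. It thus belongs to the inner/outer iterations studied in [6, 10].

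The main theorem of Bai and Zhang [1, Theorem 3.1] bounds the change of the residual and of the error in one outer step. Their proof, the only one known to us, quotes the energy-norm estimate for CG and converts it into a bound for the inner residual by two comparisons of norms. It then derives a recursion for the outer residual, and returns from residuals to errors by a further estimate.

We show that these passages between norms can be avoided. By the orthogonality of CG, the inner product of the inner error with the inner residual can be written in two ways. One expression bounds the error and the other bounds the residual, with the same factor. This proves the theorem in full, and reduces the inner-iteration term of the error bound by a factor of at least the condition number of $\nu I+A$. Theorems 3.2 and 4.1 of [1] then follow in a few lines. The optimization of parameters in [1, Theorem 3.3] is not considered.

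The tools are classical, and we prove each one that we use. Separating an exact outer step from an inner error is standard [1, 6, 10]. Orthogonality is used as in Céa's lemma [2]. We combine it with the Kantorovich inequality [9] in the form of Greub and Rheinboldt [7], whose one-line proof is also well known (cf. [5]). The closest recent work is that of Chen and Persson [3], whose optimal near-optimality bounds for the Lanczos method include a Euclidean-norm bound for CG. Our estimate (6) is of the same kind, and no priority is claimed for it or its constant. The contribution here is the direct proof of the RCG theorem and the resulting improvement of its factors.

## 2. The Regularized Conjugate Gradient Method

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\sigma(\cdot)$ for the spectrum, and $\kappa_2(\cdot)$ for the condition number. Fix $\nu\ge0$ and put

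$$B=\nu I+A,\qquad \mu=\nu+\lambda_{\min}(A),\qquad L=\nu+\lambda_{\max}(A),\qquad \kappa=L/\mu .$$

The symmetric matrices $B^{-1}$ and $AB^{-1}$ have eigenvalues $1/(\nu+\lambda)$ and $\lambda/(\nu+\lambda)$, where $\lambda\in\sigma(A)$. Hence

$$\|B^{-1}\|=\frac1\mu,\qquad \|AB^{-1}\|=\frac{\lambda_{\max}(A)}{L}. \tag{2}$$

An outer step applies CG to $Bx=\nu x^{(k)}+b$, starting from $x^{(k)}$. In terms of the correction $d=x-x^{(k)}$, this is CG for $Bd=b-Ax^{(k)}$, starting from zero.

**Method 2.1** (One step of the RCG method).

1. Set $r=b-Ax^{(k)}$, $d_0=0$ and $s_0=p_0=r$.
2. For $j=0,\dots,m-1$, compute

$$\begin{aligned}
\alpha_j&=\frac{\|s_j\|^2}{p_j^TBp_j}, & d_{j+1}&=d_j+\alpha_jp_j, & s_{j+1}&=s_j-\alpha_jBp_j,\\
\beta_j&=\frac{\|s_{j+1}\|^2}{\|s_j\|^2}, & p_{j+1}&=s_{j+1}+\beta_jp_j .
\end{aligned} \tag{3}$$

3. Set $x^{(k+1)}=x^{(k)}+d_m$.

The number $m=m^{(k)}$ may vary with $k$. If some $s_j$ vanishes, the loop ends with $d_m=d_j$ and $s_m=0$. All arithmetic is exact.

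## 3. Convergence Analysis

Let $\mathcal K_m=\operatorname{span}\{r,Br,\dots,B^{m-1}r\}$, with $\mathcal K_0=\{0\}$. Let $\mathcal P^{(m)}$ consist of the real polynomials $q$ with $\deg q\le m$ and $q(0)=1$. The factors in [1] are

$$\widetilde\gamma^{(m)}=\min_{q\in\mathcal P^{(m)}}\max_{t\in\sigma(B)}|q(t)|,\qquad
\gamma^{(m)}=2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^m,$$

$$\widetilde\delta^{(m)}=\frac\nu\mu+\frac{\lambda_{\max}(A)}{L}\sqrt\kappa\,\widetilde\gamma^{(m)},\qquad
\widetilde\theta^{(m)}=\frac\nu\mu+\frac{\lambda_{\max}(A)}{\mu}\sqrt\kappa\,\widetilde\gamma^{(m)},$$

together with $\delta^{(m)}$ and $\theta^{(m)}$, which have $\gamma^{(m)}$ in place of $\widetilde\gamma^{(m)}$. Our common factor is

$$\rho^{(m)}=\frac\nu\mu+\frac{\lambda_{\max}(A)}{L}\,c(\kappa)\,\widetilde\gamma^{(m)},
\qquad\text{where}\quad c(\kappa)=\frac{\kappa+1}{2\sqrt\kappa}\le\sqrt\kappa .$$

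We first record two textbook facts (see [8] and [4]), which also underlie the lemmas quoted in [1]. Their proofs are included for completeness. The second serves only to compare the factors.

**Lemma 3.1.** *The vectors in (3) satisfy $d_m\in\mathcal K_m$ and $s_m=r-Bd_m\perp\mathcal K_m$.*

*Proof.* The recurrences give $s_j=r-Bd_j$, $d_j\in\mathcal K_j$, $s_j\in\mathcal K_{j+1}$ and $p_j-s_j\in\mathcal K_j$. We show by induction that $s_j$ and $Bp_j$ are orthogonal to $\mathcal K_j$. This is trivial for $j=0$.

Suppose it holds for $j$, with $s_j\ne0$. Then $p_j^Ts_j=\|s_j\|^2>0$, so $p_j\notin\mathcal K_j$ and $\mathcal K_{j+1}=\mathcal K_j+\mathbb Rp_j$. The vector $s_{j+1}=s_j-\alpha_jBp_j$ is orthogonal to $\mathcal K_j$, and to $p_j$ by the choice of $\alpha_j$. Hence $s_{j+1}\perp\mathcal K_{j+1}$. Since $B\mathcal K_j\subseteq\mathcal K_{j+1}$, the vector $Bp_{j+1}=Bs_{j+1}+\beta_jBp_j$ is orthogonal to $\mathcal K_j$. It is also orthogonal to $p_j$, because

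$$\alpha_jp_j^TBp_{j+1}=(s_j-s_{j+1})^T(s_{j+1}+\beta_jp_j)=\beta_j\|s_j\|^2-\|s_{j+1}\|^2=0. \qquad\square$$

**Lemma 3.2.** $\widetilde\gamma^{(m)}\le\gamma^{(m)}$.

*Proof.* If $\kappa=1$, take $q(t)=(1-t/\mu)^m$. Otherwise use the Chebyshev polynomial, defined by $T_m\big(\frac{w+w^{-1}}2\big)=\frac{w^m+w^{-m}}2$, and take

$$q(t)=T_m\Big(\frac{L+\mu-2t}{L-\mu}\Big)\Big/\,T_m\Big(\frac{L+\mu}{L-\mu}\Big).$$

Letting $|w|=1$ shows that the numerator has modulus at most $1$ on $[\mu,L]$. Letting $w=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$ shows that the denominator is at least $w^m/2=1/\gamma^{(m)}$. $\square$

The next statement contains all of [1, Theorem 3.1].

**Theorem 3.1.** *Suppose that $A$ is SPD, that $\nu\ge0$, and that $x^{(k+1)}$ is obtained from any $x^{(k)}\in\mathbb R^n$ by Method 2.1 with $m$ inner steps. Then*

(a) $\|b-Ax^{(k+1)}\|\le\rho^{(m)}\|b-Ax^{(k)}\|$, *and* $\rho^{(m)}\le\widetilde\delta^{(m)}\le\delta^{(m)}$;

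(b) $\|x^*-x^{(k+1)}\|\le\rho^{(m)}\|x^*-x^{(k)}\|$, *and* $\rho^{(m)}\le\widetilde\theta^{(m)}\le\theta^{(m)}$.

*Proof.* Put $e=x^*-x^{(k)}$, so that $r=Ae$. Let $z=B^{-1}r-d_m$ be the inner error and $s=Bz=s_m$ the inner residual. Since $I-B^{-1}A=\nu B^{-1}$,

$$x^*-x^{(k+1)}=\nu B^{-1}e+z,\qquad b-Ax^{(k+1)}=\nu B^{-1}r+AB^{-1}s. \tag{4}$$

Choose $q\in\mathcal P^{(m)}$ with $\|q(B)\|=\widetilde\gamma^{(m)}$. As $q(0)=1$, the vector $z-q(B)B^{-1}r=(I-q(B))B^{-1}r-d_m$ lies in $\mathcal K_m$. By Lemma 3.1 it is orthogonal to $s$, so

$$z^Ts=s^Tq(B)B^{-1}r=z^Tq(B)r. \tag{5}$$

Expanding $z^T(LI-B)(B-\mu I)z\ge0$ gives

$$(L+\mu)\,z^Ts\ \ge\ \|s\|^2+L\mu\|z\|^2\ \ge\ 2\sqrt{L\mu}\,\|z\|\,\|s\|,$$

that is, $\|z\|\,\|s\|\le c(\kappa)\,z^Ts$. Apply the Cauchy–Schwarz inequality to the last two expressions in (5), and cancel $\|s\|$ and $\|z\|$ respectively. This yields

$$\|z\|\le c(\kappa)\widetilde\gamma^{(m)}\|B^{-1}r\|,\qquad \|s\|\le c(\kappa)\widetilde\gamma^{(m)}\|r\|, \tag{6}$$

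which also holds trivially when $z=s=0$.

Since $B^{-1}r=AB^{-1}e$, taking norms in (4) and using (2) and (6) gives both bounds with the factor $\rho^{(m)}$. The comparisons of factors follow from $c(\kappa)\le\sqrt\kappa$, $\mu\le L$ and Lemma 3.2. $\square$

The same formulas handle a stopping rule for the inner iteration. Let $0\le\psi<1$ and $0\le\epsilon\le\psi/\kappa_2(A)$. If $\|s_m\|\le\epsilon\|r\|$, then (2) and (4) give

$$\|b-Ax^{(k+1)}\|\le\Big(\frac\nu\mu+\frac{\lambda_{\max}(A)}L\,\epsilon\Big)\|r\|
\le\Big(\frac\nu\mu+\psi\,\frac{\lambda_{\min}(A)}\mu\Big)\|r\|
=\Big(\psi+(1-\psi)\frac\nu\mu\Big)\|r\|.$$

By (6) and Lemma 3.2, the condition on $s_m$ holds whenever $\sqrt\kappa\,\gamma^{(m)}\le\epsilon$. We have therefore proved the following.

**Theorem 3.2.** *Suppose that $A$ is SPD, $\nu\ge0$, $0\le\psi<1$ and $0\le\epsilon\le\psi/\kappa_2(A)$. If every inner iteration ends with $\|s_m\|\le\epsilon\|s_0\|$ or with $\sqrt\kappa\,\gamma^{(m)}\le\epsilon$, then*

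$$\|b-Ax^{(k+1)}\|\le\phi\,\|b-Ax^{(k)}\|\quad(k\ge0),\qquad \phi=\psi+(1-\psi)\frac\nu\mu<1 .$$

*In particular, $x^{(k)}\to x^*$ for every starting vector.*

For $\kappa>1$ and $\epsilon>0$, the second stopping condition reads

$$m\ \ge\ \ln\Big(\frac{\epsilon}{2\sqrt\kappa}\Big)\Big/\ln\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big),$$

and the right-hand side is the limit $\ell_{\max}$ of [1]. We thus recover [1, Theorem 3.2] without its upper restriction on $\nu$.

## 4. The Preconditioned RCG Method

Let $M$ be an SPD preconditioner for $B$. The *preconditioned RCG* (PRCG) method of [1] differs only in its inner iteration.

**Method 4.1** (One step of the PRCG method). In Method 2.1, take $p_0=M^{-1}s_0$ and $p_{j+1}=M^{-1}s_{j+1}+\beta_jp_j$. Replace each $\|s_i\|^2$ in (3) by $s_i^TM^{-1}s_i$.

The SPD matrix $H=M^{-1/2}BM^{-1/2}$ has the same spectrum as $M^{-1}B$. Define $\overline\kappa$, $\overline\gamma^{(m)}$ and $\widehat\gamma^{(m)}$ as $\kappa$, $\widetilde\gamma^{(m)}$ and $\gamma^{(m)}$, with $H$ in place of $B$. Lemma 3.2 gives $\overline\gamma^{(m)}\le\widehat\gamma^{(m)}$.

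**Theorem 4.1.** *Suppose that $A$ and $M$ are SPD, that $\nu\ge0$, and that $x^{(k+1)}$ is obtained from $x^{(k)}$ by Method 4.1 with $m$ inner steps. Then*

(a) $\|b-Ax^{(k+1)}\|\le\overline\rho^{(m)}\|b-Ax^{(k)}\|$;

(b) $\|x^*-x^{(k+1)}\|\le\overline\rho^{(m)}\|x^*-x^{(k)}\|$,

*where*

$$\overline\rho^{(m)}=\frac\nu\mu+\frac{\lambda_{\max}(A)}L\sqrt{\kappa_2(M)}\;c(\overline\kappa)\,\overline\gamma^{(m)} .$$

*Proof.* Define $z$ and $s$ as before, so that (4) still holds. The vectors $M^{1/2}d_j$, $M^{-1/2}s_j$ and $M^{1/2}p_j$ satisfy (3) for the matrix $H$ and the initial residual $M^{-1/2}r$. The proof of (6) is valid for any SPD matrix, so

$$\|M^{1/2}z\|\le c(\overline\kappa)\overline\gamma^{(m)}\|M^{1/2}B^{-1}r\|,\qquad
\|M^{-1/2}s\|\le c(\overline\kappa)\overline\gamma^{(m)}\|M^{-1/2}r\|.$$

Removing $M^{\pm1/2}$ from both sides costs a factor of at most $\sqrt{\kappa_2(M)}$. Now take norms in (4) and use (2). $\square$

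This implies [1, Theorem 4.1], which is stated there without proof. That theorem has $\kappa_2(M)\sqrt{\kappa_2(M^{-1}B)}$ in place of $\sqrt{\kappa_2(M)}\,c(\overline\kappa)$. It also has $\mu$ in place of $L$ in the error bound, and $\kappa_2(M^{-1}B)$ in place of $\overline\kappa$ in $\widehat\gamma^{(m)}$. Since $\overline\kappa\le\kappa_2(M^{-1}B)$, none of these changes decreases the factors.

## 5. A Numerical Example

Take $A=\operatorname{diag}(\lambda_1,\lambda_2)$ with $0<\lambda_1<\lambda_2$, so that $B=\operatorname{diag}(\mu,L)$. Let $x^{(0)}=0$, $b=(\sqrt L,\sqrt\mu)^T$ and $m=1$. Then

$$\widetilde\gamma^{(1)}=\frac{L-\mu}{L+\mu},\qquad \alpha_0=\frac{L+\mu}{2L\mu},\qquad s_1=\frac{L-\mu}2\Big(\frac1{\sqrt L},-\frac1{\sqrt\mu}\Big)^T,$$

and hence

$$\frac{\|s_1\|}{\|r\|}=\frac{L-\mu}{2\sqrt{L\mu}}=c(\kappa)\,\widetilde\gamma^{(1)} .$$

For $\nu=0$ we have $b-Ax^{(1)}=s_1$, so the residual bound with factor $\rho^{(1)}$ is attained. Thus, for $\kappa>1$, the constant $c(\kappa)$ in Theorem 3.1(a) cannot be replaced by a smaller one depending on $\kappa$ alone. No sharpness is claimed for (b).

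Table 5.1 evaluates the same example with a positive shift.

**Table 5.1.** One outer step with $\lambda_1=0.5$, $\lambda_2=99.5$, $\nu=0.5$ and $m=1$.

| | Actual ratio | $\rho^{(1)}$ | Factor in [1] |
|---|---|---|---|
| Residual | 4.96 | 5.43 | $\widetilde\delta^{(1)}\approx10.25$ |
| Error | 0.75 | 5.43 | $\widetilde\theta^{(1)}\approx975.80$ |
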